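# Steering the Belief Without Moving the State: Holonomy of Gaussian Uncertainty Propagation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Probabilistic trajectory optimizers choose controls by propagating a Gaussian belief. We ask how far this belief can be moved by a *null maneuver*, a motion that returns every state to its starting point. We answer the question in dimension $n\ge2$ for all continuous-time propagation rules that are linear and continuous in the drift and exact on linear systems. Unless the mean is updated by $\dot\mu=f(\mu)$, null maneuvers carry every belief to every other belief. This covers exact moment matching and the unscented and cubature rules. There are five types of rule in all, and linearization is the only rule whose prediction is determined by the flow of the system. Matching more moments does not remove the effect. We then realize it in one fixed semiparametric Gaussian process model. For almost every training set, and for small noise and time step, open-loop controls steer the predicted belief and the true state arbitrarily close to independently chosen targets. In an explicit example, every plan that reaches the goal belief leaves every state where it was.**

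***Index Terms*— Belief space planning, Gaussian processes (GPs), holonomy, moment matching, trajectory optimization.**

## I. Introduction

TRAJECTORY optimization under uncertainty usually replaces the distribution of the state by a Gaussian belief [1]–[3]. Probabilistic differential dynamic programming (PDDP), due to Pan, Boutselis, and Theodorou [1], advances this belief with two schemes side by side. It applies exact moment matching [4] to the Gaussian process (GP) part of the model and linearization to the parametric part. The result is a deterministic control system for the mean and covariance, whose input is then optimized. The authors point out that their inference scheme has no explicit error bound.

Simulations show that moment matching can underestimate uncertainty [5]. An optimizer raises a further concern, because it searches over controls and is rewarded for any error in its favor. This suggests a consistency test. If a motion returns *every* initial state to where it began, then it changes no distribution at all. Which beliefs can such a motion produce? Our results are as follows.

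1) For every propagation rule, we determine exactly which beliefs are connected by such motions (Theorem 1). Any correction to the mean update $\dot\mu=f(\mu)$, however small, connects all of them.
2) Linearization is the only rule that passes the test (Corollary 1).
3) Closures of any finite order that match moments against positive densities fail it as completely as the Gaussian one (Theorem 2).
4) In a fixed GP model with a controllable, neutrally stable linear part, the terminal belief and the true terminal state can be assigned independently, to any accuracy (Theorem 3). One scalar input suffices.

The closest control-theoretic work is that of Bonalli *et al.* [6], who study controllability of the linearized belief. To our knowledge, the question above has not been posed before. Section IV-C gives a fuller comparison.

Section II sets up the problem. Section III classifies propagation rules, and Section IV treats GP models. Section V solves an example in closed form, and Section VI discusses limitations.

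## II. Preliminaries

### A. Problem Formulation

Consider the system

$$dx=f(x,u)\,dt+C\,d\omega,\qquad x\in\mathbb R^n,\quad n\ge2. \tag{1}$$

A belief is a pair $b=(\mu,\Sigma)$ with $\Sigma\succ0$, and $\mathcal G$ is the set of beliefs. Exact moment matching for the Euler scheme reads

$$\begin{aligned}\mu_{k+1}&=\mu_k+\Delta t\,\mathbb E[f],\\ \Sigma_{k+1}&=\Sigma_k+\Delta t\,\big(\mathbb E[Df]\Sigma_k+\Sigma_k\mathbb E[Df]^{\mathsf T}+CC^{\mathsf T}\big)+\Delta t^2R_k .\end{aligned}\tag{2}$$

Expectations are taken under the current belief, and we have used Gaussian integration by parts. The term $R_k$ collects the covariance of $f$ and, for a GP model, the posterior variance of the drift. As $\Delta t\to0$ and $C\to0$, (2) becomes $\dot b=X^{\rm mm}_f(b)$, where

$$X^{\rm mm}_f(b)=\big(\mathbb E[f],\ \mathbb E[Df]\Sigma+\Sigma\,\mathbb E[Df]^{\mathsf T}\big). \tag{3}$$

Linearization gives instead

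$$X^{\rm lin}_f(b)=\big(f(\mu),\ Df(\mu)\Sigma+\Sigma Df(\mu)^{\mathsf T}\big). \tag{4}$$

We regard $\mathcal G$ as a product with three *coordinates*: the **mean** $\mu$, the **shape** $S=\Sigma/(\det\Sigma)^{1/n}$, and the **volume** $\log\det\Sigma$.

### B. Important Definitions

Let $C_c^\infty$ be the space of smooth compactly supported vector fields on $\mathbb R^n$. Let $\mathcal V$ consist of the sums of an affine field and a field in $C_c^\infty$. For a fixed but arbitrary integer $r\ge1$, put

$$\|f\|=\max_{|\beta|\le r}\ \sup_x\frac{|\partial^\beta f(x)|}{1+|x|^2}.$$

Throughout, $\chi\ge0$ is a smooth compactly supported function equal to one near the origin. Since $\chi(\cdot/R)f\to f$ as $R\to\infty$, the space $C_c^\infty$ is dense in $\mathcal V$. We write $[f,g]=Dg\,f-Df\,g$ for the Lie bracket, $e^{sf}$ for the flow of $f$, and $\Phi_*f$ for the push-forward by $\Phi$.

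*Definition 1:* A *propagation rule* is a linear map $f\mapsto X_f$ from $\mathcal V$ to smooth vector fields on $\mathcal G$ with two properties.

1) *Exactness:* $X_f=X_f^{\rm lin}$ whenever $f$ is affine.
2) *Continuity:* On each compact subset of $\mathcal G$, the $C^2$ norm of $X_f$ is at most a constant times $\|f\|$.

The rule *linearizes* a coordinate if that component of $X_f$ equals the same component of $X^{\rm lin}_f$ for all $f$ and all beliefs.

Examples are (3), (4), second-order Taylor propagation, and the continuous-time unscented [7], cubature, and Gauss–Hermite rules. We assume no symmetry, so sigma points built from a Cholesky factor are allowed.

*Definition 2:* A *maneuver* is a piecewise smooth time-dependent field $v_t\in\mathcal V$, $0\le t\le T$, that is affine outside a fixed compact set. Its *flow* is the time-$T$ map of $\dot x=v_t(x)$. It is *null* if its flow is the identity. It *carries* $b$ to $b'$ if the solution of $\dot b=X_{v_t}(b)$ from $b$ exists on $[0,T]$ and ends at $b'$.

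We write $b\sim b'$ if a null maneuver carries $b$ to $b'$. Maneuvers can be concatenated, and $-v_{T-t}$ reverses both the flow and the belief. Hence $\sim$ is an equivalence relation. We call its classes $[b]$ *holonomy classes*. The same two operations give the following fact.

**(P)** If one maneuver carries $b_1$ to $b_1'$ and $b_2$ to $b_2'$, and $b_1\sim b_2$, then $b_1'\sim b_2'$.

Let $\mathrm{Aff}^+$ be the group of maps $x\mapsto Mx+c$ with $\det M>0$. Each is the flow of an affine maneuver, which carries $(\mu,\Sigma)$ to $(M\mu+c,M\Sigma M^{\mathsf T})$. By (P), this transitive action preserves $\sim$.

## III. Holonomy of Propagation Rules

### A. Small Loops

Define the *curvature* of a rule by $\Omega(f,g)=[X_f,X_g]-X_{[f,g]}$.

*Lemma 1:* Let $f,g\in\mathcal V$. For small $s\ge0$, there is a null maneuver that carries $b$ to

$$b+s^2\,\Omega(f,g)(b)+O(s^3).$$

The endpoint is continuous in $(s,b)$, and the remainder is locally uniform in $b$.

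*Proof:* Apply $f,g,-f,-g$, each for time $s$. By the commutator formula [8], the flow is $\Psi_s=\mathrm{id}+s^2[f,g]+O(s^3)$, and the belief moves by $s^2[X_f,X_g](b)+O(s^3)$.

The maps $\Psi_\tau$, $0\le\tau\le1$, depend smoothly on $\tau$ and are affine outside a fixed compact set. Thus $w_\tau=(\partial_\tau\Psi_\tau)\circ\Psi_\tau^{-1}$, $0\le\tau\le s$, is a maneuver with flow $\Psi_s$, and $\|w_\tau-2\tau[f,g]\|=O(\tau^2)$. Append its reversal. The total flow is exactly the identity, and the appended part moves the belief by $-s^2X_{[f,g]}(b)+O(s^3)$. □

Next we show that a component without curvature can depend on the drift near only finitely many points.

*Lemma 2:* Let $f\mapsto Y_f$ be a linear map from $C_c^\infty$ to smooth vector fields on a $d$-dimensional manifold. Let $p$ be a covector at $y$ such that

$$p\big([Y_f,Y_g](y)\big)=p\big(Y_{[f,g]}(y)\big)\quad\text{for all }f,g.$$

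Then the support of the functional $f\mapsto p(Y_f(y))$ has at most $d+d^2$ points.

*Proof:* Every field supported in a ball $U$ is a sum of brackets of fields supported in $U$. Indeed, for scalar functions $\varphi,\psi$ supported in $U$, with $\psi=1$ near the support of $\varphi$,

$$2\varphi e_i=[\psi e_i,\ x_i\varphi e_i]-[\psi x_ie_i,\ \varphi e_i].$$

Let $U_1,\dots,U_k$ be disjoint open balls that meet the support of the functional. We can therefore choose $f_i,g_i$ supported in $U_i$ with $p(Y_{[f_i,g_i]}(y))\ne0$.

Suppose that $\sum_jc_jY_{f_j}$ and its first derivatives vanish at $y$. Then its bracket with $Y_{g_i}$ vanishes at $y$. Since $[f_j,g_i]=0$ for $j\neq i$, this gives $c_i\,p(Y_{[f_i,g_i]}(y))=0$, so $c_i=0$. The 1-jets of the $Y_{f_j}$ at $y$ are thus linearly independent, and $k\le d+d^2$. □

### B. Structure of the Classes

*Lemma 3:* For every rule there is a possibly empty subset of the three coordinates, called *retained*, such that the projection $\pi$ onto them has two properties.

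(a) If $\pi(b)=\pi(b')$, then $b\sim b'$.

(b) $\pi$ is constant on every continuous curve contained in one class.

*Proof:* Let $b_*=(0,I)$ and $K=\{\gamma\in\mathrm{Aff}^+:\gamma b_*\sim b_*\}$. This is a subgroup containing $SO(n)$, and $[\gamma b_*]=\gamma Kb_*$.

*Translations.* Suppose that an element of $K$ moves the origin. By the singular value decomposition (SVD), $K$ contains a map $\gamma(x)=Dx+c$ with $D$ diagonal and $c\ne0$. Choose a diagonal rotation $R$ with $Rc\ne c$. Then $\gamma R\gamma^{-1}R^{-1}$ is translation by $c-Rc$. Its conjugates by rotations give a sphere of translations, and their differences fill a ball. Hence $K$ contains all translations. So $K$ is either $K_0$ or $\mathbb R^n\rtimes K_0$, where $K_0$ is its subgroup of linear maps.

*Shapes.* Suppose that an element of $K_0$ is not a multiple of a rotation. By the SVD, $K_0$ contains a positive diagonal matrix whose first two entries differ. Let $R_\theta$ be the rotation in the first two coordinates. The commutator of this matrix with $R_{\pi/2}$, or its inverse, is $D_t=\mathrm{diag}(t,1/t,1,\dots,1)$ with $t>1$.

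As $\theta$ goes from $0$ to $\pi/2$, the largest singular value of $D_tR_\theta D_t^{-1}$ goes continuously from $1$ to $t^2$. By the SVD, $D_\tau\in K_0$ for $1\le\tau\le t^2$, and hence for all $\tau>0$. These matrices and $SO(n)$ generate $SL(n)$. (This step is the classical maximality of the orthogonal group [9].)

*Volumes.* Consequently $K_0$ is $\Lambda\cdot SO(n)$ or $\Lambda\cdot SL(n)$, where $\Lambda$ is a subgroup of the positive reals. Either $\Lambda$ is the whole group or it contains no interval.

Retain the mean if $K=K_0$, the shape if $K_0=\Lambda\cdot SO(n)$, and the volume if $\Lambda$ is proper. Each class $\gamma Kb_*$ is then a product in which the other coordinates are arbitrary. A retained mean or shape is fixed on it, and a retained volume ranges over a set containing no interval. This proves (a) and (b). □

### C. Rigidity of the Retained Coordinates

In this subsection we suppose that at least one coordinate is retained. Put $\mathcal N=\pi(\mathcal G)$ and $y_*=\pi(b_*)$. The action of $\mathrm{Aff}^+$ descends to $\mathcal N$.

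*Lemma 4:* Each $X_f$ projects to a vector field $Y_f$ on $\mathcal N$, and $[Y_f,Y_g]=Y_{[f,g]}$. The mean is retained and linearized. Moreover, $Y_f(\pi(\mu,\Sigma))$ depends only on finitely many derivatives of $f$ at $\mu$.

*Proof:* Join two points of a fiber of $\pi$ by a path in that fiber. By Lemma 3(a) and (P), its image under $e^{sX_f}$ lies in one class for small $s$. By Lemma 3(b), the image lies in one fiber. Differentiating at $s=0$ shows that $X_f$ projects to a field $Y_f$. Lemmas 1 and 3(b) give $d\pi\,\Omega=0$, which is the bracket relation.

Let $Z(y)\subset\mathbb R^n$ be the support of the vector-valued distribution $g\mapsto Y_g(y)$ on $C_c^\infty$. It is finite by Lemma 2, applied to a basis of covectors.

For $f\in\mathcal V$ and $g\in C_c^\infty$, the field $g_s=(e^{sf})_*g$ satisfies $\partial_sg_s=-[f,g_s]$. Hence $\partial_sY_{g_s}=-[Y_f,Y_{g_s}]$, so the pullback of $Y_{g_s}$ by $e^{sY_f}$ is constant in $s$. Wherever this flow is defined,

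$$Y_{g_s}\big(e^{sY_f}y\big)=De^{sY_f}\,Y_g(y),\qquad\text{and so}\qquad Z\big(e^{sY_f}y\big)=e^{sf}Z(y). \tag{5}$$

Taking $f$ affine shows that $Y$ and $Z$ are equivariant under $\mathrm{Aff}^+$.

The finite set $Z(y_*)$ is therefore invariant under rotations. Since $n\ge2$, it lies in $\{0\}$. If it were empty, density would give $Y_f(y_*)=0$ for all $f\in\mathcal V$, whereas the affine fields already span the tangent space. Thus $Z(y_*)=\{0\}$, and by equivariance

$$Z(\pi(\mu,\Sigma))=\{\mu\}.$$

So $\pi$ determines $\mu$, which means that the mean is retained. By (5), the mean follows $e^{sf}$, so it is linearized. Finally, a distribution supported at one point is a finite combination of derivatives there. This expression extends from $C_c^\infty$ to $\mathcal V$ by density. □

It remains to exclude the derivatives of order two and higher.

*Lemma 5:* Every retained coordinate is linearized.

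*Proof:* By Lemma 4, $Y_f$ extends through cutoffs to polynomial fields, and it keeps its bracket relation and affine equivariance. Let $P_k$ be the space of homogeneous polynomial fields of degree $k$, and let $\mathfrak l=\bigoplus_{k\ge1}P_k$. For $f\in\mathfrak l$, the field $Y_f$ is tangent to $F=\{y\in\mathcal N:\mu=0\}$. Therefore

$$\mathfrak h=\{f\in\mathfrak l:Y_f(y_*)=0\},\qquad \mathfrak j=\{f\in\mathfrak l:Y_f=0\text{ on }F\}$$

are a subalgebra and an ideal of $\mathfrak l$, respectively, with $\mathfrak j\subset\mathfrak h$. By exactness and equivariance, it suffices to prove $P_k\subset\mathfrak h$ for all $k\ge2$.

Let $E$ be the span of the traceless symmetric matrices, if the shape is retained, and of $I$, if the volume is retained. For each $f\in\mathfrak l$ there is a unique $Q(f)\in E$ with $f-Q(f)x\in\mathfrak h$. The map $Q$ is linear, and $Q(R_*f)=RQ(f)R^{\mathsf T}$ for rotations $R$.

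*Step 1: Two quadratic fields.* Let $f$ be $x_1^2e_1$ or $x_1x$, and let $R=\mathrm{diag}(-1,-1,1,\dots,1)$. If $n\ge3$, then $Q(f)$ commutes with all rotations fixing $e_1$, so it is diagonal. If $n=2$, then $R=-I$. In both cases $RQ(f)R^{\mathsf T}=Q(f)$. Since $R_*f=-f$, we get $Q(f)=0$, that is, $f\in\mathfrak h$.

By rotation, every field $(a\cdot x)x$ lies in $\mathfrak h$. These fields form a space invariant under $GL^+(n)$, which acts transitively on $F$. Hence they lie in $\mathfrak j$.

*Step 2: Degree at least three.* For $f\in P_k$ with $k\ge2$, the ideal $\mathfrak j$ contains

$$[f,(a\cdot x)x]=(a\cdot f)\,x-(k-1)(a\cdot x)f. \tag{6}$$

Let $l\ne i$ and $a=e_l$. Taking $f=q(x)e_i$, with $q$ a monomial, gives $x_lq(x)e_i\in\mathfrak j$. This covers all monomial fields of degree $k+1$ except $x_i^{k+1}e_i$. For $f=x_i^ke_l$, the right side of (6) is $x_i^{k+1}e_i$ plus monomial fields already covered. Thus $P_{k+1}\subset\mathfrak j$.

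*Step 3: Degree two.* The space $P_2$ is spanned by rotations of the fields $x_1^2e_i$, and each of these is negated by a diagonal rotation. The rotation-invariant functional $\operatorname{tr}Q$ therefore vanishes on $P_2$.

Suppose that $Q\ne0$ on $P_2$. The traceless symmetric matrices form an irreducible real representation of $SO(n)$, so $Q(P_2)$ contains all of them. For $f\in P_2$ and $g\in\mathfrak h\cap P_2$, Step 2 gives

$$[Q(f)x,\ g]=[f,g]-[f-Q(f)x,\ g]\in\mathfrak h\cap P_2 .$$

The space $\mathfrak h\cap P_2$ is also invariant under rotations, so it is invariant under $SL(n)$. It contains $x_1^2e_1$, and hence every field $(a\cdot x)^2w$ with $a\cdot w=1$. These span $P_2$, which contradicts $Q\ne0$. Thus $P_2\subset\mathfrak h$. □

### D. Classification

*Theorem 1:* Let $X$ be a propagation rule in dimension $n\ge2$.

1) If $X$ does not linearize the mean, then $[b]=\mathcal G$ for every $b$.
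2) If $X$ linearizes the mean, then $[b]$ consists exactly of the beliefs that agree with $b$ in every coordinate that $X$ linearizes.

*Proof:* In case 1, Lemma 4 shows that no coordinate is retained, and Lemma 3(a) gives the claim.

In case 2, the retained coordinates are linearized by Lemma 5. By Lemma 3(a), $[b]$ contains the stated set. For the converse, note that under (4) the volume has derivative $2\operatorname{div}f(\mu)$ and the shape has derivative $MS+SM^{\mathsf T}$, where $M$ is the traceless part of $Df(\mu)$. Neither equation involves the other coordinate. Thus, after a maneuver with flow $\Phi$, the linearized coordinates are those of

$$\big(\Phi(\mu),\ D\Phi(\mu)\,\Sigma\,D\Phi(\mu)^{\mathsf T}\big). \tag{7}$$

They are unchanged when $\Phi=\mathrm{id}$. □

*Corollary 1:* Linearization is the only propagation rule for which the initial belief and the flow of a maneuver determine the final belief.

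*Proof:* Linearization has this property by (7). Any rule with this property has one-point classes, so it linearizes all three coordinates by Theorem 1. □

*Remark 1:* Case 1 contains moment matching and every sigma-point or Taylor rule that computes the mean of a quadratic drift correctly. Thus no rule is both second-order accurate in the mean and consistent under null maneuvers.

*Remark 2:* All four types in case 2 occur. To obtain the three besides (4), add to its covariance update $\partial_1^2f_1(\mu)$ times $\Sigma$, times $I-\operatorname{tr}(\Sigma^{-1})\Sigma/n$, or times their sum. The restriction $n\ge2$ is necessary. For $n=1$, the two-point cubature rule moves the points $\mu\pm\sqrt\Sigma$ with the true flow, so null maneuvers fix every belief.

### E. Beliefs With More Moments

Let $\mathcal M$ be a connected $d$-dimensional manifold of beliefs, and suppose that

$$X_f(b)=\int\Gamma(b,x)f(x)\,dx,\qquad f\in C_c^\infty,$$

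where $\Gamma(b,x):\mathbb R^n\to T_b\mathcal M$ is linear and depends smoothly on $(b,x)$. Call $\Gamma$ *nondegenerate* if, at each $b$, no nonzero covector annihilates $\Gamma(b,x)$ for all $x$.

For example, let $b$ list the means of smooth functions $\psi_1,\dots,\psi_d$ under a smooth family of positive densities $\rho_b$. Matching these moments gives $\dot b_j=\int\nabla\psi_j\cdot f\,\rho_b\,dx$. This is nondegenerate whenever $1,\psi_1,\dots,\psi_d$ are linearly independent.

*Theorem 2:* If $\Gamma$ is nondegenerate, then compactly supported null maneuvers carry every point of $\mathcal M$ to every other point.

*Proof:* The proof of Lemma 1 applies unchanged to $f,g\in C_c^\infty$. If a covector $p$ at $b$ annihilates all values $\Omega(f,g)(b)$, then $p\,\Gamma(b,\cdot)$ has finite support by Lemma 2. This function is continuous, so it vanishes, and $p=0$. We may therefore choose a basis $\Omega_i=\Omega(f_i,g_i)(b)$ of $T_b\mathcal M$.

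For small $t\in\mathbb R^d$, concatenate the $d$ loops of Lemma 1 with $s=\sqrt{|t_i|}$, exchanging $f_i$ and $g_i$ when $t_i<0$. In a chart, the endpoint is a continuous function of the form $b+\sum_it_i\Omega_i+o(|t|)$. By Brouwer's theorem, its image contains a neighborhood of $b$. All classes are thus open, and connectedness leaves only one. □

## IV. Realization in a Learned Model

So far the drift could be any time-dependent field, whereas a planner has one model and chooses only its input. We now show that a GP model with finitely many data points can imitate all maneuvers.

### A. Semiparametric Model

We use the semiparametric model of [1, Sec. III-B] with a linear parametric part,

$$f(x,u)=Ax+Bu+f_e(x,u),\qquad u\in\mathbb R^m. \tag{8}$$

Here $f_e$ is a GP posterior mean with squared exponential kernels. With $\tilde x=(x,u)$ and training inputs $\tilde x^i=(x^i,u^i)$, its $j$th component is

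$$f_{e,j}(\tilde x)=\sum_{i=1}^N\alpha_{ij}\exp\Big(-\tfrac12(\tilde x-\tilde x^i)^{\mathsf T}W_j^{-1}(\tilde x-\tilde x^i)\Big),\qquad W_j\succ0. \tag{9}$$

The true system is (1) with this same drift, so none of the discrepancy below comes from model error.

*Assumption 1:* The pair $(A,B)$ is controllable, and $e^{tA}$ is bounded for $t\in\mathbb R$.

*Assumption 2:* The training controls $u^i$ are distinct, and the vectors $\alpha_i=(\alpha_{i1},\dots,\alpha_{in})$ span $\mathbb R^n$.

*Remark 3:* For fixed hyperparameters, the weights are an invertible linear function of the training targets. Hence Assumption 2 holds for almost every training set with $N\ge n$. Any controllable pair satisfies Assumption 1 after a fixed feedback $u=Lx+u'$ that places distinct poles on the imaginary axis. This substitution preserves the form (9), with $u^i-Lx^i$ in place of $u^i$.

### B. Theoretical Analysis

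Fix an initial belief $b_0$ and let $x_0$ have that Gaussian law. For $C^1$ fields, put $|f|_{\rm L}=|f(0)|+\sup_x\|Df(x)\|$. The *outcome* of a time-dependent field on $[0,T]$ is the pair

$$\big(x(T),\,b(T)\big)\in L^2\times\mathcal G,$$

where $x(t)$ is the true trajectory from $x_0$ and $b(t)$ follows (3) from $b_0$. We need a standard averaging fact (cf. [8]), proved in the Appendix.

*Lemma 6:* Let $v^k_t$ and $v_t$ be piecewise continuous on $[0,T]$ and uniformly bounded in $|\cdot|_{\rm L}$. Then their outcomes exist. If $\int_0^tv^k_\tau(x)\,d\tau\to\int_0^tv_\tau(x)\,d\tau$ for all $t$ and $x$, the outcomes of $v^k$ converge to that of $v$.

Define

$$\mathcal S=\{f_e(\cdot+z,u)-c\ :\ z,c\in\mathbb R^n,\ u\in\mathbb R^m\}.$$

Let $\bar{\mathcal S}$ be its closed convex hull in $|\cdot|_{\rm L}$. Letting $|u|\to\infty$ shows that $0\in\bar{\mathcal S}$. Let $\mathcal C$ be the convex cone $\bigcup_{\lambda>0}\lambda\bar{\mathcal S}$.

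*Lemma 7:* Under Assumption 2, the closure $\bar{\mathcal C}$ in $|\cdot|_{\rm L}$ contains $C_c^\infty$.

*Proof:* Fix $u$ and put $\varphi=f_e(\cdot,u)$, a Schwartz field. Let $h$ be a continuous real function with compact support, and let $\kappa\ge\sup|h|$. For large $R$ we have $h+\kappa\chi(\cdot/R)\ge0$, so

$$\varphi*\big(h+\kappa\chi(\cdot/R)\big)-\kappa\int\varphi\ \in\ \mathcal C .$$

This field differs from $\varphi*h$ by $\kappa\int\varphi(z)\big(\chi((x-z)/R)-1\big)dz$. The difference tends to zero at $x=0$, and its derivative is uniformly $O(1/R)$. Hence $\varphi*h\in\bar{\mathcal C}$, whatever the sign of $h$. By density and addition, $\bar{\mathcal C}$ contains every finite sum

$$\sum_l f_e(\cdot,u_l)*h_l,\qquad h_l\in L^1. \tag{10}$$

We claim that for each $\xi$, the Fourier transforms $\hat f_e(\xi,u)$ in $x$ span $\mathbb C^n$ as $u$ varies. Completing the square in (9) gives

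$$\hat f_{e,j}(\xi,u)=d_j\sum_i\alpha_{ij}\,e^{-\mathrm i\xi\cdot x^i}\,e^{q_j(u-u^i)}.$$

Here $d_j>0$, and $q_j$ is a complex quadratic polynomial with $q_j(0)=0$ whose real part is a negative definite quadratic form. Both depend on $\xi$.

Suppose that $\sum_jc_j\hat f_{e,j}(\xi,u)=0$ for all $u$. Exponentials of polynomials that are distinct modulo constants are linearly independent. Exponents with different $i$ are distinct in this sense, because their real parts have different maximizers $u^i$. So the terms belonging to each $i$ sum to zero separately. Setting $u=u^i$ in that sum gives $\sum_jc_jd_j\alpha_{ij}=0$. Since the $\alpha_i$ span, $c=0$, and the claim follows.

Now let $g$ be a real field whose Fourier transform is smooth and compactly supported. By compactness, there are finitely many controls $u_l$ such that the matrix $M(\xi)$ with columns $\hat f_e(\xi,u_l)$ has rank $n$ near the support of $\hat g$. The formula $\hat h=M^*(MM^*)^{-1}\hat g$ defines Schwartz functions $h_l$, and their real parts represent $g$ in the form (10). Such fields $g$ are dense in the Schwartz space, which contains $C_c^\infty$. □

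*Theorem 3:* Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. Let $b^{\rm goal}$ be any belief. Let $\Phi$ be the flow of any maneuver, such as the identity or any map in $\mathrm{Aff}^+$. Then there are a horizon $T$, a piecewise constant open-loop control, and $\eta>0$ with the following property. Whenever $\|C\|\le\eta$ and $\Delta t=T/H\le\eta$, the recursion (2) and the Euler scheme for (1) satisfy

$$|b_H-b^{\rm goal}|<\varepsilon,\qquad \mathbb E\,|x_H-\Phi(x_0)|^2<\varepsilon. \tag{11}$$

*Proof:* Let $\mathcal R$ be the closure of the set of outcomes of (8), over all horizons and all piecewise constant controls. We use the fact that (3) commutes with time-dependent affine changes of variables.

*Step 1: $\mathcal R$ contains the outcome of $Ax+w_t(x)$ for piecewise constant $w_t\in\bar{\mathcal S}$.*

First let $w_t=f_e(\cdot+z_t,\bar u_t)-c_t\in\mathcal S$. Given a control $u$, let $\dot\zeta=A\zeta+Bu+c_t$ with $\zeta(0)=0$. The variable $y=x-\zeta$ obeys

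$$\dot y=Ay+f_e(y+\zeta,u)-c_t. \tag{12}$$

Split $[0,T]$ into $k$ equal intervals. By controllability, piecewise constant controls steer $\zeta$ to any point in any positive time. During the first $T/k^2$ of each interval, steer $\zeta$ to the current value of $z_t$, and then apply $\bar u_t$. During the last $T/k^2$ of the horizon, steer $\zeta$ to zero, so that $x$ and $y$ have the same outcome.

Outside a set of times of measure $O(1/k)$, we have $u=\bar u_t$ and $\zeta=z_t+O(1/k)$. Both $f_e$ and its derivative are bounded, however large $u$ and $\zeta$ become. Lemma 6, applied to (12), proves the claim for $w_t\in\mathcal S$. Rapid switching extends it to the convex hull, and a further limit extends it to $\bar{\mathcal S}$, both by Lemma 6.

*Step 2: $\mathcal R$ contains the outcome of every piecewise constant $v_s\in C_c^\infty$, $0\le s\le T_0$.*

The matrices $e^{tA}$ have compact closure in $GL(n)$, so the set of all fields $(e^{tA})_*v_s$ is precompact in $|\cdot|_{\rm L}$. Given $\delta>0$, Lemma 7 provides a finite $\delta$-net $w_1,\dots,w_p\in\mathcal C$ for this set. Choose $\lambda$ so that all $w_i/\lambda\in\bar{\mathcal S}$. On $[0,\lambda T_0]$, choose a piecewise constant index $i(t)$ with

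$$\big|w_{i(t)}-(e^{tA})_*v_{t/\lambda}\big|_{\rm L}\le2\delta ,$$

and apply the field $Ax+w_{i(t)}(x)/\lambda$.

In the variables $y=e^{-tA}x$ and $s=t/\lambda$, this field is within $O(\delta)$ of $v_s$, with a constant depending only on $A$. By Lemma 6, the outcome in $y$ tends to that of $v$ as $\delta\to0$. Now continue with $w=0$, which leaves $y$ and its belief fixed. By compactness, $e^{tA}$ returns arbitrarily close to $I$ at arbitrarily late times. Stopping at such a time and using Step 1 proves the claim.

*Step 3: $\mathcal R$ contains $(\Phi(x_0),b^{\rm goal})$.*

Take a maneuver with flow $\Phi$. By Theorem 1, we can append a null maneuver that brings the belief to $b^{\rm goal}$. Call the result $v$. The fields $\chi(\cdot/R)v_t$ are bounded in $|\cdot|_{\rm L}$ uniformly for $R\ge1$, and they converge pointwise to $v_t$. Sampling them on finer time grids, Step 2 and Lemma 6 place the outcome of $v$ in $\mathcal R$.

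*Step 4: Noise and discretization.*

Fix a control whose outcome satisfies (11) strictly. It takes finitely many values, and the drift is globally Lipschitz. Hence the Euler scheme converges in $L^2$ to the noiseless trajectory as $\Delta t,C\to0$. The recursion (2) is Euler's method for (3), perturbed at each step by $O(\Delta t\|C\|^2+\Delta t^2)$ locally uniformly in $b$. It therefore converges as well, and (11) holds for small $\eta$. □

*Remark 4:* Consider the terminal cost $|x_H-x^{\rm goal}|^2$. Let $b^{\rm goal}$ be concentrated at $x^{\rm goal}$ and let $\Phi$ be a large translation. The predicted mean and variance of this cost are then arbitrarily small, while its true mean is arbitrarily large. So the variance penalty of [1, Sec. IV-B], applied to the terminal cost, does not detect the error. The model here is fixed, and only the control is chosen.

### C. Relation to Existing Works

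Bonalli *et al.* [6] give rank conditions for controllability of (4), which they call statistical linearization. Their Lemma 2.7 shows that, without noise, (4) preserves Lie brackets. Theorem 1 gives a converse at the level of flows and describes the failure of every other rule. Leparoux *et al.* [10] estimate the error of (4). Polymenakos *et al.* [5] construct probabilistic tubes for iterated GP prediction and exhibit a system on which moment matching loses most of the probability mass. Theorem 3 applies to almost every training set and prescribes both the prediction and the truth.

Hewing *et al.* [11] and Ridderbusch *et al.* [12] analyze a different error, caused by treating successive GP evaluations as independent. That error disappears with the posterior variance, while the one studied here remains. The holonomy of Abdelgalil and Georgiou [13] is also different: there the Gaussian returns to itself and the particles are rearranged.

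Epstein and Thurston [14] and Chen and Mann [15] show that finite-dimensional actions of diffeomorphism groups are built from jets at finitely many points. The use of disjoint balls in Lemma 2 is an infinitesimal form of the argument in [15, Lemma 2.4]. Those works start from a group action, which a propagation rule generally does not define. Lemma 1 and the spanning argument in Theorem 2 follow the usual relation between curvature and holonomy [16].

The proof of Theorem 3 uses standard fast controls and relaxation [8], together with Wiener's idea of proving density of translates by the Fourier transform. Approximation of maps by controlled flows is studied in [17]. The new feature is that the belief is assigned at the same time.

## V. Analytical Example

The controls in Theorem 3 may be expensive. In the following system the effect is cheap, and the optimizer prefers it.

Let $a_1,a_2$ be smooth even functions with disjoint compact supports, each with mean one under $\mathcal N(0,1)$. Consider

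$$\dot x_1=0,\qquad \dot x_2=u_1a_1(x_1),\qquad \dot x_3=u_2\,a_2(x_1)\,x_2,\qquad b_0=(0,I).$$

Put $U_i(t)=\int_0^tu_i$. Since $a_1a_2=0$, the true flow is

$$\Phi(x)=\big(x_1,\ \ x_2+U_1(T)a_1(x_1),\ \ x_3+U_2(T)a_2(x_1)x_2\big). \tag{13}$$

Under moment matching, $x_1$ stays standard normal. The derivatives $a_i'$ are odd, so the first two rows of $\mathbb E[Df]$ vanish. Thus $x_1$ and $x_2$ stay independent under the belief, and $\mathbb E[Df]=u_2e_3e_2^{\mathsf T}$. It follows that

$$\mu(T)=\Big(0,\ U_1(T),\ \int_0^TU_1\,dU_2\Big),\qquad \Sigma(T)=GG^{\mathsf T},\quad G=I+U_2(T)e_3e_2^{\mathsf T}.$$

The two true control fields commute, but the belief evolves as Brockett's nonholonomic integrator [18].

### A. Terminal Constraint

The belief reaches $(\ell e_3,I)$, with $\ell>0$, exactly when $(U_1,U_2)$ traces a closed curve of signed area $\ell$. By (13), **every control that reaches this belief has $\Phi=\mathrm{id}$.** By the isoperimetric and Cauchy–Schwarz inequalities, the least energy $\int_0^T|u|^2dt$ is $4\pi\ell/T$. It is attained on a circle traversed at constant speed.

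### B. Quadratic Cost

Now let $J=\mathbb E|x(T)-\ell e_3|^2+\int_0^T|u|^2dt$. By (13), the true cost of any open-loop control is at least $3+\ell^2+\int_0^T|u|^2dt$. The true optimum is therefore $u=0$, whose true and predicted costs both equal $3+\ell^2$.

The circle has predicted cost $3+4\pi\ell/T$. Hence, for $T>4\pi/\ell$, every minimizer of the predicted cost is strictly worse than doing nothing. It also underestimates its own cost by at least $\ell^2-4\pi\ell/T$.

## VI. Discussion and Conclusion

We have determined how far a Gaussian belief can move while no state moves. The two inference schemes combined in PDDP lie at opposite ends of the classification. Linearization is the unique rule for which the belief cannot move at all, and under moment matching it can move anywhere. This does not make linearization accurate, since (7) can be far from the true moments. It means that the error of linearization depends only on the initial belief and the flow, whereas the error of moment matching can be chosen through the path.

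Theorem 3 has limitations. It needs a nonsingular initial covariance, and it gives no bound on the horizon, the control amplitude, or the admissible noise. Some restrictions are unavoidable. Fixed nondegenerate noise keeps the predicted covariance away from zero, and a Hurwitz matrix $A$ keeps the true covariance bounded. We also do not claim that the local iteration of [1] finds these controls on its benchmark tasks. Quantifying the control energy needed to produce a given discrepancy is left for future work.

## Appendix: Proof of Lemma 6

Let $c$ bound all the norms $|\cdot|_{\rm L}$. By Grönwall's inequality, the true trajectories satisfy $|x(t)|\le c'(1+|x_0|)$ uniformly in $k$. Since $\|\mathbb E[Dv^k_t]\|\le c$, the eigenvalues of $\Sigma(t)$ lie between $e^{-2cT}\lambda_{\min}(\Sigma_0)$ and $e^{2cT}\lambda_{\max}(\Sigma_0)$. Grönwall's inequality then bounds $\mu(t)$. Thus the beliefs exist on $[0,T]$ and stay in one compact subset of $\mathcal G$.

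Using $\mathbb E[Df]\Sigma=\mathbb E[f(x)(x-\mu)^{\mathsf T}]$, write (3) as an integral of $f$ against a Gaussian weight that is smooth in $b$. The fields $X^{\rm mm}_{v^k_t}$ are therefore uniformly bounded and uniformly Lipschitz on compact sets. By dominated convergence, their time integrals at each fixed $b$ converge to those of $X^{\rm mm}_{v_t}$.

By the Arzelà–Ascoli theorem, every subsequence of belief trajectories has a uniformly convergent subsequence. Approximating its limit by step functions lets us pass to the limit in the integral equation. Uniqueness identifies the limit with the belief trajectory of $v$. The same argument gives convergence of $x(T)$ for each $x_0$, and the linear growth bound then gives convergence in $L^2$. □

## References

[1] Y. Pan, G. I. Boutselis, and E. A. Theodorou, "Efficient reinforcement learning via probabilistic trajectory optimization," *IEEE Trans. Neural Netw. Learn. Syst.*, 2018, doi: 10.1109/TNNLS.2017.2764499.

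[2] M. P. Deisenroth, D. Fox, and C. E. Rasmussen, "Gaussian processes for data-efficient learning in robotics and control," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 2, pp. 408–423, 2015.

[3] J. van den Berg, S. Patil, and R. Alterovitz, "Motion planning under uncertainty using iterative local optimization in belief space," *Int. J. Robot. Res.*, vol. 31, no. 11, pp. 1263–1278, 2012.

[4] A. Girard, C. E. Rasmussen, J. Quiñonero-Candela, and R. Murray-Smith, "Gaussian process priors with uncertain inputs: Application to multiple-step ahead time series forecasting," in *Proc. NIPS*, 2003, pp. 545–552.

[5] K. Polymenakos *et al.*, "Safety guarantees for iterative predictions with Gaussian processes," arXiv:1912.00071.

[6] R. Bonalli, C. Leparoux, B. Hérissé, and F. Jean, "On the accessibility and controllability of statistical linearization for stochastic control: Algebraic rank conditions and their genericity," arXiv:2207.10944.

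[7] S. Särkkä, "On unscented Kalman filtering for state estimation of continuous-time nonlinear systems," *IEEE Trans. Autom. Control*, vol. 52, no. 9, 2007.

[8] A. A. Agrachev and Y. L. Sachkov, *Control Theory From the Geometric Viewpoint*. Berlin, Germany: Springer, 2004.

[9] W. Noll, "Proof of the maximality of the orthogonal group in the unimodular group," *Arch. Ration. Mech. Anal.*, vol. 18, 1965.

[10] C. Leparoux, R. Bonalli, B. Hérissé, and F. Jean, "Statistical linearization for robust motion planning," arXiv:2303.01288.

[11] L. Hewing, E. Arcari, L. P. Fröhlich, and M. N. Zeilinger, "On simulation and trajectory prediction with Gaussian process dynamics," arXiv:1912.10900.

[12] S. Ridderbusch, S. Ober-Blöbaum, and P. Goulart, "The past does matter: Correlation of subsequent states in trajectory predictions of Gaussian process models," arXiv:2211.11103.

[13] M. Abdelgalil and T. T. Georgiou, "The holonomy of optimal mass transport: The Gaussian-linear case," arXiv:2408.14707.

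[14] D. B. A. Epstein and W. P. Thurston, "Transformation groups and natural bundles," *Proc. London Math. Soc.*, vol. 38, 1979.

[15] L. Chen and K. Mann, "Structure theorems for actions of homeomorphism groups," arXiv:1902.05117.

[16] W. Ambrose and I. M. Singer, "A theorem on holonomy," *Trans. Amer. Math. Soc.*, vol. 75, 1953.

[17] A. Agrachev and A. Sarychev, "Control on the manifolds of mappings with a view to the deep learning," *J. Dyn. Control Syst.*, vol. 28, 2022.

[18] R. W. Brockett, "Control theory and singular Riemannian geometry," in *New Directions in Applied Mathematics*. New York, NY, USA: Springer, 1982.
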